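# A componentwise over-relaxed ADMM with an O(1/t) last-iterate rate for separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-relaxation is a common way to speed up the alternating direction method of multipliers (ADMM). However, a scalar relaxation factor, no matter how it is chosen, cannot improve the worst-case order $1/\sqrt t$ of the last-iterate residual. We show that one factor per constraint can. For any $\gamma\in(1,2)$, we give an explicit sign criterion with a small correction that selects these factors in $[1,\gamma]$. On two-block convex programs with a KKT point and constraint matrices of full column rank, the resulting ADMM converges, and the KKT residual and objective error of its last iterate are $O(1/t)$. Under an error bound with unknown constant $\kappa$, the same method needs $O(\kappa)$ iterations per digit of accuracy, whereas scalar relaxation can need $\Omega(\kappa^2)$. It uses no anchor, restart, iteration counter or inner product. For $\gamma\le 3/2$, the best worst-case residual attainable with factors in $[1,\gamma]$ has the exact order $1/(\sqrt t+(\gamma-1)t)$. The criterion alone, which uses only the factors $1$ and $\gamma$, has the exact worst-case order $t^{-3/4}$.

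## 1 Introduction

We study the separable convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b\},\tag{1}$$

where $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$ and $b\in\mathbb R^m$. The functions $\theta_1,\theta_2$ are closed, proper and convex, and may include indicator functions of constraint sets. Throughout, we assume that $A$ and $B$ have full column rank and that (1) has a KKT point.

For a penalty parameter $\beta>0$, the relaxed ADMM reads

$$x^{k+1}=\arg\min_x\Big\{\theta_1(x)-x^TA^T\lambda^k+\frac\beta2\|Ax+By^k-b\|^2\Big\},\tag{2a}$$

$$r^k=Ax^{k+1}+By^k-b,\qquad p^k=\Gamma_kr^k,\tag{2b}$$

$$y^{k+1}=\arg\min_y\Big\{\theta_2(y)-y^TB^T\lambda^k+\frac\beta2\|p^k+B(y-y^k)\|^2\Big\},\tag{2c}$$

$$\lambda^{k+1}=\lambda^k-\beta\big(p^k+B(y^{k+1}-y^k)\big),\tag{2d}$$

where $\Gamma_k=\operatorname{diag}(\gamma_1^k,\dots,\gamma_m^k)$ collects the relaxation factors. The choice $\Gamma_k=I$ gives the classical ADMM [1, 2], and $\Gamma_k=\gamma I$ gives the relaxation of Eckstein and Bertsekas [3]. The factors affect only a linear term in (2c), so changing them leaves cached factorizations intact.

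The classical ADMM has an ergodic $O(1/t)$ rate [4], but its last iterate only satisfies $\|r^t\|=O(1/\sqrt t)$ [5]. For the KKT residual this order is sharp, even after equal-weight averaging [6]. Under an error bound with constant $\kappa$, the method needs $O(\kappa^2)$ iterations per digit of accuracy.

Over-relaxation has long been used to improve the practical speed of ADMM [7]. Cai et al. [8] relax $(y,\lambda)$ after reordering the updates, and Xu et al. [9] adapt a scalar factor from curvature estimates. Our starting point is the paper of Ni [10], which asks whether over-relaxation can accelerate ADMM. There, the sign of an inner product decides at each iteration whether $(y,\lambda)$ is over-relaxed, and gains are reported on statistical learning problems. Lin, Goulart and Furieri [11] study (2) with diagonal $\Gamma_k$ and prove convergence when the changes of the factors are summable. Zhang, Gao and Udell [12] learn scalings online and obtain trajectory-dependent global guarantees and local superlinear convergence. To our knowledge, no published choice of bounded factors in (2) improves the orders $1/\sqrt t$ and $\kappa^2$ on general convex programs.

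Better orders have been obtained by changing the iteration itself. Anchoring or momentum gives a last-iterate $O(1/t)$ residual [13–16], which is the optimal order for deterministic methods on general nonexpansive maps [17]. Restarts then give $O(\kappa)$ iterations per digit [18, 19]. These restarts require either the value of $\kappa$ or a global measure of progress.

In this paper we show that over-relaxation alone achieves both improvements, provided that a sign criterion is applied to each constraint separately. Our criterion differs from that of [10], and the relaxation is placed as in (2) rather than after the sweep. The results are as follows.

- With factors in $[1,\gamma]$, for any $\gamma\in(1,2)$, one time-invariant rule gives convergence and $\|r^t\|=O(1/t)$. Under an error bound it needs $O(\kappa)$ iterations per digit (Theorems 3.1 and 3.2). The constants do not depend on the dimension, and the factor of a constraint depends only on that constraint's own residuals.
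- A version that uses only the factors $1$ and $\gamma$ has the exact worst-case order $t^{-3/4}$ (Theorem 3.3).
- The orders in $t$ and $\kappa$ are optimal for factors in $[1,\gamma]$. Scalar, predetermined or convergent factors in this interval cannot give both guarantees (Theorem 4.1).
- No anchoring, momentum or restart scheme with predetermined scalar coefficients has our linear rate for all $\kappa$ at once (Theorem 4.2).

The mechanism has its roots in mechanics. Oscillations can be damped by switching a stiffness at suitable moments [20, 21]. Our correction is a variant of the play operator of hysteresis theory, and the use of two energy inequalities is modelled on that theory [22]. Componentwise sign rules for step sizes also appear in Rprop [23].

Section 2 states the algorithm and some basic facts. Section 3 proves convergence and the rates, and Section 4 proves the lower bounds. Section 5 treats problems from statistical learning, and Section 6 concludes.

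## 2 The Componentwise Over-relaxed ADMM

### 2.1 Algorithm

Fix $\gamma\in(1,2)$ and $\rho\in[0,(\gamma-1)/8]$, and put

$$\varepsilon=(2-\gamma)\rho,\qquad \bar\varepsilon=\frac{(\gamma-1)(2-\gamma)}8.\tag{3}$$

Thus $0\le\varepsilon\le\bar\varepsilon\le1/32$. The default choice is $\rho=(\gamma-1)/8$, for which $\varepsilon=\bar\varepsilon$. We always start (2) from a pair with $B^T\lambda^0\in\partial\theta_2(y^0)$. One classical ADMM step from any point produces such a pair.

> **Algorithm 1.** Set $e^0=z^{-1}=0\in\mathbb R^m$. For $k=0,1,\dots$:
>
> **Step 1.** Compute $x^{k+1}$ by (2a) and $r^k=Ax^{k+1}+By^k-b$.
>
> **Step 2 (criterion).** For each $i$, set
> $$\omega_i^k=\begin{cases}\gamma-\varepsilon,&\text{if }e_i^kr_i^k<0,\\ 1+\varepsilon,&\text{otherwise.}\end{cases}\tag{4}$$
>
> **Step 3 (correction).** For each $i$, let $z_i^k$ be the point of $[\,r_i^k-\rho|r_i^k|,\ r_i^k+\rho|r_i^k|\,]$ nearest to $z_i^{k-1}$, and set
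> $$\gamma_i^k=\omega_i^k+(2-\gamma)\big(1-z_i^k/r_i^k\big),\tag{5}$$
> with $\gamma_i^k=\omega_i^k$ if $r_i^k=0$.
>
> **Step 4.** With $p^k=\Gamma_kr^k$, compute $y^{k+1}$ and $\lambda^{k+1}$ by (2c) and (2d), and set
> $$e^{k+1}=e^k+p^k-\tfrac12r^k.\tag{6}$$

Since $|z_i^k-r_i^k|\le\rho|r_i^k|$, we have

$$\gamma_i^k\in[\gamma-2\varepsilon,\gamma]\ \text{ if }e_i^kr_i^k<0,\qquad \gamma_i^k\in[1,1+2\varepsilon]\ \text{ otherwise}.\tag{7}$$

The number $e_i^k$ is a positively weighted sum of the past residuals of constraint $i$. A constraint therefore receives the large factor when its residual opposes its accumulated residual. For $\rho=0$ the correction vanishes and every factor is $1$ or $\gamma$. The extra cost is two stored vectors and $O(m)$ operations per iteration.

### 2.2 Variational characterization of (1)

To a triple $w=(x,y,\lambda)$ we associate

$$r=Ax+By-b,\qquad s=By+\lambda/\beta.$$

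We call $w$ *admissible* if

$$A^T(\lambda-\beta r)\in\partial\theta_1(x),\qquad B^T\lambda\in\partial\theta_2(y).\tag{8}$$

The KKT points are exactly the admissible triples with $r=0$. An admissible triple violates feasibility by $\|r\|$ and stationarity in $x$ by at most $\beta\|A\|\|r\|$, and it is stationary in $y$. Hence $\|r\|$ measures its KKT residual.

Write $w^k=(x^{k+1},y^k,\lambda^k)$ and $s^k=By^k+\lambda^k/\beta$, and let $\theta^*$ be the optimal value of (1). The next lemma is the standard link between ADMM and Douglas–Rachford splitting [3, 11].

**Lemma 2.1.** *For any factors in (2), each $w^k$ is admissible and*

$$s^{k+1}=s^k-p^k.\tag{9}$$

*Any two admissible triples $w,w'$ satisfy*

$$(s-s')^T(r-r')\ge\|r-r'\|^2,\tag{10}$$

$$\|B(y-y')\|^2+\|\lambda-\lambda'\|^2/\beta^2\le\|s-s'\|^2.\tag{11}$$

*If $w$ is admissible and $w^*$ is a KKT point, then*

$$|\theta_1(x)+\theta_2(y)-\theta^*|\le(\|\lambda^*\|+\beta\|s-s^*\|)\,\|r\|.\tag{12}$$

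*Proof.* Admissibility follows from the optimality conditions of (2a) and (2c), and (9) is a rearrangement of (2d). Let $\Delta$ denote the difference between the two triples. Monotonicity of the subdifferentials gives

$$(A\Delta x)^T(\Delta\lambda-\beta\Delta r)\ge0,\qquad (B\Delta y)^T\Delta\lambda\ge0.$$

The second inequality gives (11). Since $A\Delta x=\Delta r-B\Delta y$, the two left-hand sides add up to $\beta(\Delta s^T\Delta r-\|\Delta r\|^2)$, which gives (10). The subgradient inequalities at $w^*$ and at $w$, with the same identity, give

$$(\lambda^*)^Tr\le\theta_1(x)+\theta_2(y)-\theta^*\le(\lambda^*)^Tr+\beta\big((s-s^*)^Tr-\|r\|^2\big).$$

This proves (12). $\square$

### 2.3 Preliminaries

Let $\mathcal S^*$ be the set of vectors $s^*$ associated with KKT points. It is closed by (11) and the rank assumption. Put $D_k=\operatorname{dist}(s^k,\mathcal S^*)$. By (10), $\|r^k\|\le D_k$.

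We say that an *error bound* with exponent $\alpha\in[0,1]$ holds from $k_0$ on if

$$D_k\le\kappa\|r^k\|^\alpha\qquad\text{for all }k\ge k_0.\tag{13}$$

If $w^k$ converges to a KKT point at which the KKT mapping is metrically subregular, then (13) holds with $\alpha=1$ for some $\kappa$ and $k_0$. For the classical ADMM and $\alpha=1$, (9), (10) and (13) give the usual estimate $D_{k+1}^2\le(1-\kappa^{-2})D_k^2$.

Let $\varphi(u)=u|u|$, applied to vectors componentwise. From $\varphi'(u)=2|u|$ we obtain, for real $u$ and $v$,

$$\tfrac12(u-v)^2\le|\varphi(u)-\varphi(v)|\le2|u||u-v|+(u-v)^2.\tag{14}$$

Our examples are *subspace problems*, in which $\theta_1=\theta_2=0$ and $b=0$. Let $U$ and $W$ be the ranges of $A$ and $B$, with orthogonal projectors $P_U$ and $P_W$. Condition (8) says that $\lambda-\beta r\in U^\perp$ and $\lambda\in W^\perp$. Hence $By=P_Ws$, $\lambda/\beta=(I-P_W)s$, $P_Ur=P_U\lambda/\beta$ and $(I-P_U)r=(I-P_U)By$. Every $s\in\mathbb R^m$ thus comes from exactly one admissible triple, and $r=Ms$ with

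$$M=P_U(I-P_W)+(I-P_U)P_W=\tfrac12\big[I-(2P_U-I)(2P_W-I)\big].\tag{15}$$

## 3 Convergence analysis

In this section the sequences are generated by Algorithm 1. We use two decreasing quantities. The first controls the distance to the solution set, although the factors may switch forever.

**Lemma 3.1.** *Let $g=\gamma-\frac12-4\bar\varepsilon$. For $s^*\in\mathcal S^*$ define*

$$V_k(s^*)=\|s^k+e^k-s^*\|^2+\frac1{2g}\|e^k\|^2.$$

*Then*

$$V_{k+1}(s^*)\le V_k(s^*)-\frac{2-\gamma}4\|r^k\|^2-\bar\varepsilon\sum_i|e_i^kr_i^k|.\tag{16}$$

*Moreover,*

$$\|s^k-s^*\|\le2\|s^0-s^*\|,\qquad \sum_{k=0}^\infty\|\varphi(e^{k+1})-\varphi(e^k)\|_1\le\frac{3D_0^2}{\bar\varepsilon}.\tag{17}$$

*Proof.* Put $G=\gamma-\frac12$ and $g_i=\gamma_i^k-\frac12\in[\frac12,G]$. Note that $\frac12<g<G<\frac32$. By (6) and (9),

$$s^{k+1}+e^{k+1}=s^k+e^k-\tfrac12r^k,\qquad e_i^{k+1}=e_i^k+g_ir_i^k.$$

Expand the squares and use $(s^k-s^*)^Tr^k\ge\|r^k\|^2$, which follows from (10). This gives

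$$V_{k+1}-V_k\le\sum_i\frac{g_i-g}{g}\,e_i^kr_i^k-\frac{3g-2G^2}{4g}\|r^k\|^2.$$

If $e_i^kr_i^k<0$, then (7) gives $g_i\ge g+2\bar\varepsilon$. Otherwise $g_i\le\frac12+2\bar\varepsilon\le g-2\bar\varepsilon$, because $\gamma-1\ge8\bar\varepsilon$. In both cases the $i$th term of the sum is at most $-\bar\varepsilon|e_i^kr_i^k|$. Also,

$$3g-2G^2=(2-\gamma)\frac{\gamma+1}2\ge(2-\gamma)g.$$

This proves (16).

By the Cauchy–Schwarz inequality, $\|s^k-s^*\|^2\le(1+2g)V_k\le4V_0=4\|s^0-s^*\|^2$. Finally, (14), (16) and $\bar\varepsilon\le(2-\gamma)/4$ give

$$\|\varphi(e^{k+1})-\varphi(e^k)\|_1\le3\sum_i|e_i^kr_i^k|+\tfrac94\|r^k\|^2\le\frac3{\bar\varepsilon}(V_k-V_{k+1}).$$

Summing over $k$, with $s^*$ nearest to $s^0$, completes the proof. $\square$

**Theorem 3.1.** *For every $\gamma\in(1,2)$ and $\rho\in[0,(\gamma-1)/8]$, the sequence $\{w^k\}$ converges to a KKT point of (1).*

*Proof.* By (16), $r^k\to0$. By (17), $\{s^k\}$ is bounded and $\{\varphi(e^k)\}$ converges, so $\{e^k\}$ converges. Inequality (11) and the rank assumption show that $\{w^k\}$ is bounded. Since subdifferentials have closed graphs, every cluster point is a KKT point.

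Let $s',s''\in\mathcal S^*$ correspond to two cluster points. Both $V_k(s')$ and $V_k(s'')$ converge, and their difference is $2(s^k+e^k)^T(s''-s')$ plus a constant. Hence $(s^k)^T(s''-s')$ converges. Taking its limit along the two subsequences gives $s'=s''$. By (11) and the rank assumption, the two cluster points coincide. $\square$

The second quantity is an energy of the residual,

$$E_k=\sum_i\omega_i^k(r_i^k)^2+(2-\gamma)\|r^k-z^k\|^2.$$

Since $1\le\omega_i^k\le\gamma-\varepsilon$ and $(2-\gamma)\rho^2\le\varepsilon$, it satisfies

$$\|r^k\|^2\le E_k\le2\|r^k\|^2.\tag{18}$$

The criterion raises a weight $\omega_i^k$ only when $r_i^k$ passes through zero, where doing so costs almost no energy. The correction removes energy whenever $z_i^k$ moves.

**Lemma 3.2.** *For every $k\ge0$,*

$$E_k-E_{k+1}\ge\max\Big\{(2-\gamma)\|z^{k+1}-z^k\|^2,\ \frac{8\varepsilon}9\|\varphi(z^{k+1})-\varphi(z^k)\|_1\Big\}.\tag{19}$$

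*Proof.* Fix a component, drop the indices $i$ and $k$, and mark iteration $k+1$ by a plus sign. Put $d=r^+-r$. We first show that

$$\omega^+(r^+)^2-\omega r^2\le2\omega rd+\gamma d^2.\tag{20}$$

The left-hand side equals $2\omega rd+\omega d^2+(\omega^+-\omega)(r^+)^2$, so (20) holds if $\omega^+\le\omega$. If $\omega^+>\omega$, then $er\ge0$ and $e^+r^+<0$. In this case either $r=0$, or $e^+$ has the sign of $r$ by (6). Thus $rr^+\le0$ and $(r^+)^2\le d^2$, and (20) follows from $\omega^+\le\gamma$.

Next put $n=|z^+-z|$. If $n>0$, then $z^+$ lies between $z$ and $r^+$, and $|r^+-z^+|=\rho|r^+|$. Whether or not $n>0$, we therefore have

$$(r^+-z)^2=(r^+-z^+)^2+2\rho|r^+|n+n^2.$$

Since $r^+-z=(r-z)+d$, this becomes

$$(r^+-z^+)^2-(r-z)^2=2(r-z)d+d^2-(2\rho|r^+|n+n^2).$$

Multiply this identity by $2-\gamma$ and add (20). By (5), $p=\omega r+(2-\gamma)(r-z)$. Summing over the components gives

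$$E_{k+1}-E_k\le2(p^k)^T(r^{k+1}-r^k)+2\|r^{k+1}-r^k\|^2-(2-\gamma)\sum_i\big(2\rho|r_i^{k+1}|n_i+n_i^2\big).$$

The first two terms on the right have a nonpositive sum, by (9) and (10). This proves the first bound in (19). For the second, use $|z^+|\le\frac98|r^+|$ and (14):

$$2\rho|r^+|n+n^2\ge\frac{8\rho}9\big(2|z^+|n+n^2\big)\ge\frac{8\rho}9|\varphi(z^+)-\varphi(z)|.\qquad\square$$

In particular, $E_k$ is nonincreasing. Together with (16) and (18), this recovers the classical order:

$$\|r^t\|^2\le\frac1{t+1}\sum_{k=0}^tE_k\le\frac{8D_0^2}{(2-\gamma)(t+1)}.\tag{21}$$

The next lemma is the source of the acceleration. If little energy is lost during a run of iterations, then (19) forces the steps to point in roughly the same direction. Such a run cannot be long, because $s^k$ would move past the solution set.

**Lemma 3.3.** *Let $\rho>0$. For all integers $k,n\ge0$,*

$$E_{k+n}\le\frac{12}\varepsilon(E_k-E_{k+n})+\frac{4D_k^2}{(n+1)^2}.\tag{22}$$

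*Proof.* Let $l=k+n$ and $k\le j\le l$. Fix $i$ and put $u=z_i^j$, $v=z_i^l$ and $\Phi=|\varphi(u)-\varphi(v)|$. We claim that

$$p_i^jr_i^l\ge\tfrac34(r_i^l)^2-2\Phi.\tag{23}$$

At every iteration $p_i$, $r_i$ and $z_i$ have the same sign, and

$$|r_i|\le|p_i|\le2|r_i|,\qquad \tfrac78|r_i|\le|z_i|\le\tfrac98|r_i|.$$

If $uv>0$, then $|u||v|\ge\min\{u^2,v^2\}\ge v^2-\Phi$, and so

$$p_i^jr_i^l\ge\frac89|u||r_i^l|\ge\frac89\frac{|r_i^l|}{|v|}(v^2-\Phi)\ge\frac79(r_i^l)^2-\frac{64}{63}\Phi.$$

If $uv\le0$, then $\Phi=u^2+v^2$. Using $2|uv|\le\frac32u^2+\frac23v^2$, we get

$$\frac34(r_i^l)^2-p_i^jr_i^l\le\frac{64}{49}\Big(\frac34v^2+2|uv|\Big)\le\frac{96}{49}\Phi.$$

This proves (23).

By (19) and the triangle inequality, $\|\varphi(z^j)-\varphi(z^l)\|_1\le\frac9{8\varepsilon}(E_k-E_l)$. Summing (23) over $i$ therefore gives

$$(p^j)^Tr^l\ge\frac34\|r^l\|^2-\frac9{4\varepsilon}(E_k-E_l).$$

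Let $s^*\in\mathcal S^*$ be nearest to $s^k$. By (9) and (10),

$$D_k\|r^l\|\ge(s^k-s^*)^Tr^l=(s^l-s^*)^Tr^l+\sum_{j=k}^{l-1}(p^j)^Tr^l\ge(n+1)\Big[\frac34\|r^l\|^2-\frac9{4\varepsilon}(E_k-E_l)\Big].$$

Consequently,

$$\|r^l\|^2\le\frac3\varepsilon(E_k-E_l)+\frac{4D_k\|r^l\|}{3(n+1)}\le\frac3\varepsilon(E_k-E_l)+\frac12\|r^l\|^2+\frac{D_k^2}{(n+1)^2}.$$

Since $E_l/4\le\|r^l\|^2/2$, inequality (22) follows. $\square$

We can now prove the main result.

**Theorem 3.2.** *Let $\gamma\in(1,2)$, $0<\rho\le(\gamma-1)/8$ and $\varepsilon=(2-\gamma)\rho$. Then Algorithm 1 has the following properties for all $t\ge1$.*

*(a) Without any error bound,*

$$\|r^t\|\le\frac{264\,D_0}{\varepsilon t},\qquad |\theta_1(x^{t+1})+\theta_2(y^t)-\theta^*|\le(\|\lambda^*\|+2\beta D_0)\frac{264\,D_0}{\varepsilon t},$$

*where $w^*$ is a KKT point with $\|s^0-s^*\|=D_0$. On each fixed problem, both errors are $o(1/t)$.*

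*(b) If (13) holds with $0\le\alpha<1$, then*

$$\|r^{k_0+t}\|\le\Big(\frac{132\,\kappa}{(1-\alpha)\varepsilon t}\Big)^{1/(1-\alpha)}.$$

*(c) If (13) holds with $\alpha=1$, then*

$$\|r^{k_0+t}\|\le2\exp\Big(-\frac{\varepsilon t}{132\,\kappa}\Big)\|r^{k_0}\|.$$

*Proof.* We begin with (b) and (c). Put $R_k=\sqrt{E_k}$ and $N=k_0+t$. We may assume that $R_N>0$. Starting from $k_0$, and as long as $k_j\le N$, define

$$n_j=\lfloor4\kappa R_{k_j}^{\alpha-1}\rfloor,\qquad k_{j+1}=k_j+n_j.$$

For $k\ge k_0$ we have $R_k/\sqrt2\le\|r^k\|\le D_k\le\kappa R_k^\alpha$. Hence $n_j\ge1$ and $D_{k_j}/(n_j+1)\le R_{k_j}/4$. Lemma 3.3 and $\varepsilon\le1/32$ give

$$E_{k_{j+1}}\le\frac{12+\varepsilon/4}{12+\varepsilon}E_{k_j}\le\Big(1-\frac{2\varepsilon}{33}\Big)E_{k_j}.$$

Thus $R_{k_{j+1}}\le qR_{k_j}$ with $q=1-\varepsilon/33$.

Let $J$ be the last index with $k_J\le N$. Then $R_{k_j}\ge q^{j-J}R_N$ for $j\le J$, and

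$$t<\sum_{j=0}^Jn_j\le4\kappa R_N^{\alpha-1}\sum_{j=0}^Jq^{(1-\alpha)j}.$$

If $\alpha<1$, the last sum is at most $(1-q^{1-\alpha})^{-1}\le33/((1-\alpha)\varepsilon)$, which proves (b). If $\alpha=1$, then $J+1>t/(4\kappa)$, and

$$R_N\le q^JR_{k_0}\le\frac{\sqrt2}{q}\exp\Big(-\frac{\varepsilon t}{132\kappa}\Big)\|r^{k_0}\|.$$

This proves (c).

By (17), condition (13) always holds with $\alpha=0$, $k_0=0$ and $\kappa=2D_0$. The bounds in (a) now follow from (b), (12) and (17). For any $k_0$, condition (13) also holds with $\alpha=0$ and $\kappa=\sup_{k\ge k_0}D_k$. This supremum tends to zero by Theorem 3.1, so (b) gives $t\|r^t\|\to0$. $\square$

The algorithm does not use $\kappa$, $\alpha$ or $k_0$. The next theorem shows that the criterion alone already improves the classical order, and that it needs the correction to reach $1/t$.

**Theorem 3.3.** *Let $\gamma\in(1,2)$ and $\rho=0$, so that every factor is $1$ or $\gamma$. There is a constant $C_\gamma$, depending only on $\gamma$, such that $\|r^t\|\le C_\gamma D_0\,t^{-3/4}$ for all $t\ge1$. Conversely, for every $t\ge1$ there are a problem with $m=2t+2$ and a starting point for which $\|r^t\|\ge\frac12D_0\,t^{-3/4}>0$.*

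*Proof.* Fix integers $k\ge0$ and $L\ge1$, and a component $i$. If $|r_i^j-r_i^k|>|r_i^k|/2$ for some $j$ with $k<j<k+L$, then

$$(r_i^k)^2\le4L\sum_{j=k}^{k+L-1}(r_i^{j+1}-r_i^j)^2.$$

Otherwise (6) gives $|e_i^{k+L}-e_i^k|\ge L|r_i^k|/4$, and (14) gives

$$(r_i^k)^2\le32L^{-2}|\varphi(e_i^{k+L})-\varphi(e_i^k)|.$$

Sum over $i$. Since $z^k=r^k$, inequalities (18) and (19) yield

$$E_k\le\frac{8L}{2-\gamma}(E_k-E_{k+L})+\frac{64}{L^2}\|\varphi(e^{k+L})-\varphi(e^k)\|_1.$$

Let $\nu=\lceil128/(2-\gamma)\rceil$, and add this inequality over $\nu L$ consecutive windows of length $L$. By (17) and the monotonicity of $E_k$,

$$E_{k+\nu L^2}\le\frac{E_k}{16}+\frac{2D_0^2}{\bar\varepsilon L^3}.$$

Take $L=2^j$ and $k=k_j=\nu(4^j-1)/3$. The numbers $a_j=8^jE_{k_j}$ satisfy $a_0\le2D_0^2$ and $a_{j+1}\le a_j/2+16D_0^2/\bar\varepsilon$. Hence $a_j\le32D_0^2/\bar\varepsilon$. If $k_j\le t<k_{j+1}$, then $t\le2\nu4^j$, and

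$$\|r^t\|^2\le8^{-j}a_j\le\frac{32D_0^2}{\bar\varepsilon}\Big(\frac{2\nu}t\Big)^{3/2}.$$

For the converse, index the coordinates modulo $m=2t+2$. Consider the subspace problem in which $U$ and $W$ consist of the vectors invariant under $i\mapsto1-i$ and under $i\mapsto-i$, respectively. By (15), $M=(I-\Pi)/2$, where $(\Pi s)_i=s_{i-1}$. Let $s_i^0=\frac12$ for $0\le i\le t$ and $s_i^0=-\frac12$ otherwise. Then $0<D_0^2\le(t+1)/2\le t$.

As long as all factors equal $1$, we have $r^{k+1}=\frac12(I+\Pi)r^k$, and so

$$r_i^k=-r_{i+t+1}^k=2^{-k-1}\binom ki\qquad(0\le i,k\le t).$$

No component changes sign. By induction, the criterion is never met up to iteration $t$, and the formula is valid. Therefore

$$\|r^t\|^2=\frac12\,4^{-t}\binom{2t}t\ge\frac1{4\sqrt t}\ge\frac{D_0^2}{4t^{3/2}}.\qquad\square$$

**Remark 3.1.** The residual bounds of this section use only (9) and (10). Let $T:\mathbb R^m\to\mathbb R^m$ be any nonexpansive map with a fixed point. Then $r=(s-Ts)/2$ satisfies (10). The same residual bounds, and the convergence of $s^k$ to a fixed point, therefore hold for the iteration $s^{k+1}=s^k-\Gamma_kr^k$ with our factors and $\mathcal S^*=\operatorname{Fix}T$. This covers the proximal point algorithm and Douglas–Rachford splitting for maximal monotone operators on $\mathbb R^m$.

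## 4 Lower bounds

For $\psi\in(0,\pi/2]$, let $\mathcal P_\psi$ be the subspace problem with $A=(\cos\psi,\sin\psi)^T$ and $B=(1,0)^T$. Put $\sigma=\sin\psi$ and $\kappa=1/\sigma$. By (15),

$$M=\sigma\begin{pmatrix}\sin\psi&\cos\psi\\-\cos\psi&\sin\psi\end{pmatrix},\qquad\|r\|=\sigma\|s\|,\qquad s^Tr=\sigma^2\|s\|^2.\tag{24}$$

Thus $\mathcal S^*=\{0\}$ and $D_k=\kappa\|r^k\|$. This two-line example is classical, and it is known that scalar relaxation does not help on it [24, 25]; see also [6]. We use it to locate the limits of diagonal relaxation.

**Theorem 4.1.** *Apply (2) to $\mathcal P_\psi$ with $\kappa\ge2$ and $s^0\ne0$.*

*(a) Let the factors be real numbers, chosen in any way, with $|\gamma_1^k-\gamma_2^k|\le\delta\le1$ for all $k$. Then*

$$\|r^t\|\ge\Big(1-\frac1{\kappa^2}-\frac\delta{2\kappa}\Big)^t\|r^0\|.$$

*(b) Let the factors lie in $[0,2]$ and be independent of the starting point. Then, for each $t$, some starting point gives $\|r^t\|\ge(1-2\kappa^{-2})^{t/2}\|r^0\|$.*

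*(c) Let $\kappa>2$, and let the factors lie in $[0,2]$ and converge to positive limits. Then $\liminf_{t\to\infty}\|r^t\|^{1/t}\ge(1-4\kappa^{-2})^{1/2}$.*

*Proof.* (a) By (24), the distance from $s^k$ to the line spanned by $r^k$ is $\sqrt{1-\sigma^2}\,\|s^k\|$. Let $\bar\gamma$ be the mean of the two factors. Then

$$\|s^{k+1}\|\ge\|s^k-\bar\gamma r^k\|-\frac\delta2\|r^k\|\ge\Big(1-\sigma^2-\frac{\delta\sigma}2\Big)\|s^k\|.$$

(b) We have

$$\det(I-\Gamma_kM)=1-\sigma^2+(\gamma_1^k-1)(\gamma_2^k-1)\sigma^2\ge1-2\sigma^2.$$

The linear map $s^0\mapsto s^t$ on $\mathbb R^2$ therefore has norm at least $(1-2\sigma^2)^{t/2}$.

(c) Since $\|p^k\|\le2\sigma\|s^k\|$ and $2\sigma<1$, no $s^k$ vanishes. For large $k$ put $H_k=(s^k)^T\Gamma_k^{-1}s^k\ge\frac12\|s^k\|^2$. By (9) and (24),

$$(s^{k+1})^T\Gamma_k^{-1}s^{k+1}\ge H_k-2\sigma^2\|s^k\|^2\ge(1-4\sigma^2)H_k.$$

As $\Gamma_{k+1}^{-1}\Gamma_k\to I$, we get $\liminf H_{k+1}/H_k\ge1-4\sigma^2$, and the claim follows. $\square$

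Part (a) with $\delta\le\gamma-1$ shows that the order $1/\kappa$ in Theorem 3.2(c) is optimal for factors in $[1,\gamma]$.

With $\delta=0$, part (a) covers every scalar rule. It also covers the method of [10] started with $B^T\lambda^0=0$. Indeed, on $\mathcal P_\psi$, relaxing $(y,\lambda)$ by a scalar preserves $B^T\lambda=0$ and gives (9) with that scalar.

Part (c) covers the summable changes assumed in [11], when the penalty is fixed. Scalar, predetermined and convergent factors in $[1,\gamma]$ can thus all need $\Omega(\kappa^2)$ iterations per digit.

**Corollary 4.1.** *Let $1<\gamma\le3/2$ and $t\ge1$. Let $\mathcal R(t,\gamma)$ be the infimum, over all rules that choose the factors of (2) in $[1,\gamma]$, of the supremum of $\|r^t\|/D_0$ over all problems (1) and starting points with $D_0>0$. Then*

$$\frac1{4(\sqrt t+(\gamma-1)t)}\le\mathcal R(t,\gamma)\le\frac{4228}{\sqrt t+(\gamma-1)t}.$$

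*Proof.* Apply Theorem 4.1(a) with $\delta=\gamma-1$ and $\kappa=2(\sqrt t+\delta t)$. Bernoulli's inequality gives $\|r^t\|\ge\|r^0\|/2=D_0/(2\kappa)$.

For the upper bound, use Algorithm 1 with the default $\rho$. By (21), $\sqrt t\,\|r^t\|\le4D_0$. By Theorem 3.2(a), $(\gamma-1)t\|r^t\|\le4224D_0$. Adding these two inequalities gives the claim. $\square$

Halpern's iteration, momentum methods and their restarts on a fixed schedule all take the form

$$s^t=s^0-\sum_{j<t}h_{t,j}\,r^j,\tag{25}$$

with real coefficients that do not depend on the problem or the starting point. The next theorem shows that none of them has property (c) of Theorem 3.2. It is in the spirit of the lower bounds for oblivious gradient methods in [26].

**Theorem 4.2.** *For a method of the form (25), there are no constants $C,c>0$ such that $\|r^t\|\le C\exp(-ct/\kappa)\|r^0\|$ holds for all $t$, all problems $\mathcal P_\psi$ and all starting points.*

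*Proof.* Suppose that such constants exist. We may take $C\ge1$. Identify $\mathbb R^2$ with $\mathbb C$. By (24), $M$ is multiplication by $(1-\exp(2\mathrm i\psi))/2$. Hence $r^t=Q_t(\exp(2\mathrm i\psi))\,r^0$, where $Q_t$ is a real polynomial of degree at most $t$ with $Q_t(1)=1$. Since $\sin(|\xi|/2)\ge|\xi|/\pi$ for $|\xi|\le\pi$, the assumed bound gives

$$|Q_t(\exp(\mathrm i\xi))|\le C\exp(-ct|\xi|/\pi)\qquad(|\xi|\le\pi).$$

By Bernstein's inequality and the maximum principle, $|Q_t'|\le Ct$ on the closed unit disc. Thus $|Q_t(1-h)|\ge\frac12$ for $h=1/(2Ct)$.

The Poisson kernel at $1-h$, taken with respect to $d\xi/(2\pi)$, is at least $h/(4\xi^2)$ for $h\le|\xi|\le\pi$. Since $\log|Q_t|$ is subharmonic,

$$-\log2\le\log C-\frac{ct}{\pi^2}\int_h^\pi\frac h{4\xi}\,d\xi=\log C-\frac c{8\pi^2C}\log(2\pi Ct).$$

This is false for large $t$. $\square$

## 5 Applications to statistical learning

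In this section we use Algorithm 1 with $\rho>0$.

### 5.1 Lasso and related problems

The Lasso has the form (1) with $\theta_1(x)=\frac12\|Xx-a\|^2$, $\theta_2(y)=\tau\|y\|_1$ and the constraint $x-y=0$. Both functions are piecewise linear-quadratic. The same holds for least absolute deviations, quantile regression and support vector machines.

**Corollary 5.1.** *If $\theta_1$ and $\theta_2$ are piecewise linear-quadratic, then (13) holds eventually with $\alpha=1$ and a constant $\kappa$ that depends only on the problem and on $\beta$. Consequently,*

$$\limsup_{t\to\infty}\|r^t\|^{1/t}\le\exp\big(-\varepsilon/(132\kappa)\big).$$

*Proof.* The graphs of $\partial\theta_1$ and $\partial\theta_2$ are finite unions of convex polyhedra [27, Proposition 12.30]. The same is then true of the graph of the multifunction $F$ that maps $r$ to the vectors $s$ of all admissible triples with residual $r$.

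For such a multifunction, Robinson's theorem [28] gives $\kappa,\eta>0$ such that $\operatorname{dist}(s,F(0))\le\kappa\|r\|$ whenever $s\in F(r)$ and $\|r\|\le\eta$. Since $F(0)=\mathcal S^*$ and $r^k\to0$, Theorem 3.2(c) applies. $\square$

For the classical ADMM, the same error bound guarantees the factor $\sqrt{1-\kappa^{-2}}$.

### 5.2 Basis pursuit

For basis pursuit the constant can be identified. Let $\theta_1$ be the indicator function of a nonempty set $\{x\mid Xx=a\}$ with $a\ne0$, let $\theta_2=\|\cdot\|_1$, and impose $x-y=0$.

Let $w^*$ be the limit of the iterates. Put $U=\ker X$, and let $W$ be the space of vectors supported in the support of $y^*$. Since $y^*\in W\setminus U$, the matrix $P_U-P_W$ is nonzero. Let $\sigma$ be its smallest positive singular value, which is the sine of the Friedrichs angle between $U$ and $W$.

**Corollary 5.2.** *If $|\lambda_i^*|<1$ whenever $y_i^*=0$, then $\limsup_{t\to\infty}\|r^t\|^{1/t}\le\exp(-\varepsilon\sigma/132)$.*

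*Proof.* Near $w^*$, the conditions (8) are equivalent to

$$x-x^*\in U,\quad\lambda-\lambda^*-\beta r\in U^\perp,\quad y-y^*\in W,\quad\lambda-\lambda^*\in W^\perp.$$

As in (15), it follows that $r=M(s-s^*)$ near $s^*$, and that all points of $s^*+\ker M$ near $s^*$ belong to $\mathcal S^*$.

The two summands of $M$ in (15) have orthogonal ranges, and their difference is $P_U-P_W$. Hence $\|Mv\|=\|(P_U-P_W)v\|$ for all $v$. Therefore $D_k\le\|r^k\|/\sigma$ for large $k$, and Theorem 3.2(c) applies. $\square$

On the same local linear model, the best constant scalar factor gives the rate $\sqrt{1-\sigma^2}$ [24, 25]. For small angles, the number of iterations per digit thus falls from order $\sigma^{-2}$ to $O(\sigma^{-1})$.

## 6 Conclusions

Over-relaxation can change the order of convergence of ADMM when each constraint chooses its own factor from its own residuals. With factors in any interval $[1,\gamma]$, $1<\gamma<2$, a single rule gives the last-iterate order $1/t$ and, under an error bound, $O(\kappa)$ iterations per digit without restarts.

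These results concern orders of convergence, and our constants are large. For $\gamma=3/2$ and the default $\rho$, Theorem 3.2 gives $\|r^t\|\le8448D_0/t$, whereas Halpern's iteration gives $D_0/(t+1)$ [13]. We have not run numerical experiments, and we claim no gain on well-conditioned instances. It remains open to find the best constants, and to decide whether some rule using only the two factors $1$ and $\gamma$ attains the order $1/t$.
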